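# OPTIMAL SUCCINCTNESS OF FINITE-PRECISION GNNS OVER GRADED AND ARITHMETIC SUBSTITUTION CALCULI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-precision graph neural networks (GNNs) can be exponentially smaller than equivalent programs of graded modal substitution calculus (GMSC), while the known general translation is doubly exponential. We close this gap, including the leading constant. Every recurrent GNN of encoded size $m$ with a $p$-bit mantissa has an equivalent program with $3\cdot2^{p-1}-1$ graded modalities and size $\frac32p2^p+\mathcal O(2^p)+\mathrm{poly}(m)$. A depth-one network of size $\mathcal O(p)$ needs every one of these modalities, even when global counting is allowed. We then extend the separation to logics with arbitrary arithmetic on counts. For a depth-one network over a float system $S$, the number of counted formulas times the number of rounds must be $\Omega(|S|/\log^2|S|)$, which is optimal up to the logarithmic factors. For a depth-two network of size $\mathcal O(p)$, this product remains exponential even if the fidelity exceeds $1/2$ by only a doubly exponentially small amount. The same network gives an exponential state lower bound for message-passing automata over the empty alphabet.

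## 1 INTRODUCTION

Recurrent GNNs over floating-point numbers define the same node properties as GMSC (Ahvonen et al., 2024b). Anonymous (2027) showed that this equivalence has an exponential cost. The witness is the property $E_n$ of having even out-degree below $2^n$. A recurrent network of size $\mathcal O(n)$ and precision $n+3$ computes it, whereas GMSC needs $2^n-1$ modalities and its global-counting extension GGMSC needs at least $2^{n-1}$.

That work leaves the extent of the gap open in two respects. First, its general upper bound is doubly exponential. It asks whether a singly exponential translation exists and whether a separation is possible at fixed precision. Second, one modular counting test together with one threshold expresses $E_n$. This suggests that a target logic with enough arithmetic might remove the gap.

We settle both matters. Our first test property is bounded parity with a cutoff larger than $2^p$:

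$$D_p(v)\iff \deg^+(v)<3\cdot2^{p-1}\ \text{ and }\ \deg^+(v)\text{ is even}. \tag{1}$$

One layer of $p$-bit arithmetic computes $D_p$, and no property computable at that precision needs more modalities.

The paper makes three contributions.

- **The optimal separation** (Theorem 3.3). At precision $p$, the worst-case number of modalities is exactly $3\cdot2^{p-1}-1$, for both GMSC and GGMSC. The general translation rate is $2^{\Theta(m)}$, and it is polynomial at fixed precision. The property $E_n$ itself needs only one layer and three coordinates.
- **A separation from arbitrary arithmetic on counts** (Theorems 4.2 and 4.3). Whatever relations on counts a program may use, it needs exponential size or exponentially many rounds. This persists under very weak approximation.
- **A state bound without labels** (Theorem 5.1). Networks of size $m$ over the empty alphabet can require automata with $2^{\Omega(m)}$ states.

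Table 1: Earlier and new bounds.

| Quantity | Anonymous (2027) | This paper |
|---|---|---|
| Layered network for $E_n$ | Depth $2n+2$, size $\mathcal O(n^2)$ | Depth one, size $\mathcal O(n)$ |
| Worst-case modalities at precision $p$ | GMSC: $\ge2^{p-3}-1$; GGMSC: $\ge2^{p-4}$ | Both: exactly $3\cdot2^{p-1}-1$ |
| General translation to GMSC | Doubly exponential | $\frac32p2^p+\mathcal O(2^p)+\mathrm{poly}(m)$ |
| Size times rounds, arbitrary arithmetic | No lower bound | $2^{\Omega(m)}$ |
| Automaton states | $2^n$ with $2n$ propositions | $2^{\Omega(m)}$ with no propositions |

**Significance for symbolic extraction.** For GMSC, the mantissa is the only source of superpolynomial output size. Dimension, depth, alphabet and exponent length all contribute polynomially. For nonrecursive explanations, no choice of arithmetic tests on counts gives polynomial size in general. In contrast, networks with integer weights and exact arithmetic translate in polynomial time into the counting logic $\mathrm K^\#$ (Nunn et al., 2024).

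**Related work.** The closest work is Anonymous (2027), from which we take the model, the size measures, bounded parity and the breakpoint method. It also proves a depth-one separation for a weighted threshold, extending Galliani et al. (2023). That property is a single $\mathrm K^\#$ atom. Kuusisto & Lutz (2026) survey the expressivity results.

Clocked simulation of circuits in substitution calculus is due to Ahvonen et al. (2023), and polynomial-size programs for floating-point arithmetic to Ahvonen et al. (2024a). Our translation adds a way to aggregate over unbounded neighborhoods with the minimum number of modalities. Extracting bits by adding and subtracting a large constant is a classical numerical device (see Rump et al., 2008). Section 4 adapts the augmented-indexing method for linear sketches (see Do Ba et al., 2010) and uses the discrepancy bound for inner product (Chor & Goldreich, 1988). What is new there is the encoding of these problems in one sorted floating-point sum.

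## 2 MODELS AND SIZE MEASURES

**Graphs and counting logic.** Graphs are finite and directed, with nodes labeled by subsets of a finite alphabet $\Pi$. Undirected graphs have a symmetric edge relation. The formula $\Diamond_{\ge k}\varphi$ says that at least $k$ out-neighbors satisfy $\varphi$.

A GMSC program gives each head predicate $X$ a base rule $X(0):-\varphi_X$ and an induction rule $X:-\psi_X$. Bodies are built from propositions, Boolean connectives and graded modalities. Induction bodies may also use heads, which they read from the previous round. A node is accepted if it satisfies an accepting head in some round. GGMSC also has modalities that count over the whole graph.

The size of a program is the number of propositions and heads plus the number of symbol occurrences in its bodies. A modality with index $k$ costs $\lceil\log_2(k+1)\rceil$. Our lower bounds allow shared subformulas.

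**Floating-point arithmetic.** The system $S(p,e)$ consists of the numbers $\pm j2^{k-p}$ with integers $0\le j<2^p$ and $|k|\le e$. Operations round to nearest with ties to even, and overflow saturates. We write $\oplus$ and $\ominus$ for rounded addition and subtraction. The function $\mathrm{SUM}$ adds a multiset in increasing order. Throughout, $p\ge5$ and

$$P=2^p,\qquad H=P/2,\qquad \delta=1/H,\qquad \kappa=3H-1.$$

We use three elementary facts.

1. Rounding is monotone.
2. Subnormal sums are exact. Addition in $S(p,e)$ is therefore $p$-bit addition with unbounded exponents, followed by saturation. With unbounded exponents, addition commutes with scaling by powers of two.
3. With unbounded exponents, the floats in $[2^k,2^{k+1}]$ have spacing $2^k\delta$. Those in $[H,P]$ are the integers, and ties there go to even integers. Those in $[P,2P]$ are the even integers.

The float following $z>0$ is denoted $z^+$.

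**Finite-precision GNNs.** Networks have the R-simple transition

$$x_v'=\sigma\big((Cx_v\oplus Ay_v)\oplus\beta\big),\qquad \sigma(z)=\min(\max(z,0),1), \tag{2}$$

where $x_v\in S^d$ and $y_v$ is the coordinatewise $\mathrm{SUM}$ of the out-neighbors' states. Affine forms are evaluated in coordinate order, with every operation rounded. The readout is an affine threshold. A recurrent network repeats one transition and accepts if the readout ever holds. A layered network reads out after its last layer.

As in Anonymous (2027, Appendix A.3), the initial state is computed from the label by a circuit whose gates are affine maps followed by $\sigma$. All states thus lie in $[0,1]^d$. The encoded size $m$ counts the alphabet, the format, this circuit, the transitions and the readout. Each parameter costs one word of $\Theta(p+\log(e+2))$ bits.

Our layered networks have constant depth $L$, and each becomes recurrent at a constant factor in size. Use one block of coordinates per layer, let each block read the preceding block, and preserve the initial block. A shift register of length $L$ supplies a bit that equals $1$ exactly before round $L$. Weighting this bit by $16$ against acceptance blocks all our readouts until that round.

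**Counting message-passing automata.** A CMPA assigns each node a state according to its label. In each round, it updates the state by an arbitrary function of that state and the multiset of out-neighbor states. A node is accepted if it ever enters an accepting state.

## 3 OPTIMAL SUCCINCTNESS FROM SATURATION

Both halves of the main theorem depend on how long repeated addition can keep changing an accumulator. The slowest summand is $1+\delta$.

**Lemma 3.1 (Saturation lemma).** *Let $a_c$ be the rounded sum of $c$ copies of $1+\delta$, with unbounded exponents. Then*

$$\begin{aligned}
&c<a_c<c+1 &&(1\le c<H),\\
&a_c=c^+ &&(4\le c<P),\\
&a_c=2(\min(c,\kappa)-H+1) &&(c\ge P-1).
\end{aligned}\tag{3}$$

*Moreover, for all floats $a,s\ge0$ in any $S(p,e)$, adding $s$ to $a$ more than $\kappa$ times gives the same result as adding it $\kappa$ times.*

*Proof.* We have $a_1=1+\delta$ and $a_2=2+2\delta$. The tie $3+3\delta$ rounds to $a_3=3+4\delta$, and $4+5\delta$ rounds to $a_4=4+4\delta=4^+$.

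Suppose $4\le c<P-1$ and $a_c=c+u$, where $u\ge4\delta$ is the spacing above $c$. The next exact sum is $(c+1)+u+\delta$. The spacing above $c+1$ is $u$ or $2u$, and in both cases the nearest float is $(c+1)^+$. Hence $a_{P-1}=P$. Each of the next $H$ additions advances the sum by $2$. At $2P$ the spacing becomes $4$, and the sum stops changing. Since the spacing below $H$ is at most $1/2$, this proves (3).

For the last claim, assume $s>0$, use unbounded exponents, and scale so that $1+\delta\le s\le2$. Put $f(a)=a\oplus s$. Then $f(2P)=2P$. If $a\le2P$, monotonicity gives $2P=a_\kappa\le f^\kappa(a)\le2P$. If $a>2P$, the spacing is at least $4$. So $a$ can move only through a tie, which takes it to an even significand, where it stays. Saturation merely replaces each iterate by its minimum with the largest float. □

The next lemma is a clocked circuit simulation in the style of Ahvonen et al. (2023), arranged so that each index occurs once.

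**Lemma 3.2 (Compilation lemma).** *Suppose each node holds a register of bits, initially zero. In each step, a Boolean circuit of size $g$ computes the new register from the old register, the label, and $\min(c,\kappa)$ in binary. Here $c$ counts the out-neighbors whose first bit is set. Then the property that the second bit is eventually set has a GMSC program with $\kappa$ modalities and size $L_p+\mathcal O(2^p)+\mathrm{poly}(g)$, where*

$$L_p=\sum_{j=1}^{\kappa}\lceil\log_2(j+1)\rceil=(3p-1)2^{p-1}+1.$$

*Proof.* Arrange the heads in levels, each reading only the preceding level and the propositions. Level $0$ holds the register bits $Z_1,Z_2,\dots$. Level $1$ copies them and has the rules $Y_j:-\Diamond_{\ge j}Z_1$ for $1\le j\le\kappa$. Level $2$ copies the register again and computes bit $i$ of $\min(c,\kappa)$ as

$$\bigvee_{k\text{ odd},\ k2^i\le\kappa}\big(Y_{k2^i}\wedge\neg Y_{(k+1)2^i}\big),$$

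with $Y_j$ read as false for $j>\kappa$. These bodies have total size $\mathcal O(\sum_i\kappa/2^i)=\mathcal O(2^p)$.

The remaining levels have one head per gate, after the circuit is padded with copy gates so that every wire joins consecutive levels. Identify the output level with level $0$, giving a cycle of $\Delta$ levels. Make all these heads false in round zero. By induction, level $0$ in round $t\Delta$ holds the register after $t$ steps.

Finally, add a clock $R_{(\ell+1)\bmod\Delta}:-R_\ell$ with only $R_0$ initially true. The sole accepting head is initially false and has body $R_0\wedge Z_2$. □

**Theorem 3.3 (Optimal separation).** *Let $p\ge5$ and $\kappa=3\cdot2^{p-1}-1$.*

1. *Over $S(p,p+1)$ and the empty alphabet, $D_p$ and $E_{p-1}$ have depth-one networks of size $\mathcal O(p)$ and dimensions $7$ and $3$, respectively.*
2. *Every recurrent or layered network of precision $p$ and size $m$ has an equivalent GMSC program with $\kappa$ modalities and size $L_p+\mathcal O(2^p)+\mathrm{poly}(m)$.*
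3. *Every GMSC or GGMSC program for $D_p$ contains each of the local modalities $\Diamond_{\ge1},\dots,\Diamond_{\ge\kappa}$, and hence has size at least $L_p$. Every such program for $E_n$ contains $\Diamond_{\ge1},\dots,\Diamond_{\ge2^n-1}$.*

*Item (3) also holds if equivalence is required only on undirected graphs.*

*Proof.* We prove the lower bound, then construct the networks, and then give the translation.

*Item (3).* Suppose $\Diamond_{\ge j}$ does not occur. Run the program on the disjoint union of two stars with $j-1$ and $j$ leaves, both directed outward or both undirected. We show by induction on rounds and subformulas that the two roots agree and that all leaves agree.

A global modality has the same value everywhere. A leaf sees either nothing or one root. At the roots, $\Diamond_{\ge k}\varphi$ is false if the leaves fail $\varphi$. Otherwise its values are $[j-1\ge k]$ and $[j\ge k]$, which coincide because $k\ne j$. The roots therefore get the same verdict. But $D_p$ separates them for $1\le j\le\kappa$, and $E_n$ does so for $1\le j<2^n$.

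*Item (1).* Initialize $x_1=1$, $x_2=(1+\delta)/2$, and the other coordinates to zero. A node of degree $c$ receives $y_1=\min(c,P)$ and $y_2=a_c/2$. Both are at most $P$, so nothing overflows. The layer computes

$$\begin{aligned}
z_1&=\sigma\big((2x_1\oplus2\delta y_2)\ominus2\big), & z_2&=\sigma(\delta y_1),\\
z_3&=\sigma\big((\tfrac\delta2x_1\oplus\delta y_1)\ominus1\big), & z_4&=\sigma(\delta y_1\ominus1),\\
z_5&=\sigma\big((\tfrac\delta2x_1\oplus\delta y_2)\ominus1\big), & z_6&=\sigma(\delta y_2\ominus1),\\
z_7&=\sigma(y_2\ominus H).
\end{aligned}\tag{4}$$

This has the form (2), and all products are exact. Write $\mathrm{par}(j)=j\bmod2$ and $\hat c=\min(c,\kappa)$. The first three rows handle three ranges of degrees.

For $c<H$, equation (3) shows that the even integer nearest to $a_c$ is $c+\mathrm{par}(c)$. Hence

$$2\oplus\delta a_c=\delta(P\oplus a_c)=2+\delta(c+\mathrm{par}(c)).$$

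For $c\ge H$, both $z_1$ and $z_2$ equal $1$. Thus

$$z_1-z_2=\delta\,\mathrm{par}(c)\,[c<H].$$

The second and third rows apply the same pair of functions to $y=y_1$ and $y=y_2$. Both functions vanish for $y\le H-\frac12$. For an integer $y\in[H,P]$, ties to even give $\frac12\oplus y=y+\mathrm{par}(y)$, so their difference is $\delta\,\mathrm{par}(y)$. By (3), $y_2\le H-\frac12$ for $c\le P-2$, and $y_2=\hat c-H+1$ otherwise. Consequently,

$$z_3-z_4=\delta\,\mathrm{par}(c)\,[H\le c<P],\qquad z_5-z_6=\delta(1-\mathrm{par}(\hat c))\,[c\ge P],$$

and $z_7=[c\ge P]$. Adding these identities yields

$$z_1-z_2+z_3-z_4-z_5+z_6+\delta z_7=\delta\,\mathrm{par}(\hat c).$$

Every partial sum is a multiple of $\delta$ in $[-2,2]$, so this score is computed exactly. Accept when it is below $\delta/2$. Since $\kappa$ is odd, the network defines $D_p$.

For $E_{p-1}$, keep $z_1,z_2$ and add $z=\sigma(y_1\ominus(H-1))=[c\ge H]$. Accept when $z_1-z_2+z<\delta/2$. Both networks have constantly many parameters of $\mathcal O(p)$ bits.

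*Item (2).* We describe a register algorithm for Lemma 3.2. The register stores the network state $x$, an accumulator vector $y$, one count, and loop counters. Its first step computes the initial state from the label. To simulate one network round, set $y=0$. Then, for each coordinate $i$ and each $s\in S\cap[0,1]$ in increasing order:

- Set the first register bit to $[x_i=s]$.
- In the next step, store the capped count $\hat c$ of out-neighbors with that bit set.
- Take $\kappa$ further steps. In the $j$th, replace $y_i$ by $y_i\oplus s$ if $j\le\hat c$.

Afterwards, update $x$ by (2). For a recurrent network, test the readout after initialization and after every update. For a layered network, keep a layer counter and test after the last layer. Set the second register bit when the test succeeds.

The schedule does not depend on the graph, so all nodes process the same pair $(i,s)$ simultaneously. By Lemma 3.1, capping multiplicities does not change the sum. The simulation is therefore exact.

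The register has $\mathrm{poly}(m)$ bits. Each step is computable in time $\mathrm{poly}(m)$, since float arithmetic, comparison and successor take time polynomial in the word width. It thus has a circuit of size $\mathrm{poly}(m)$, and Lemma 3.2 applies. □

**Corollary 3.4.** *The worst-case size of a smallest GMSC or GGMSC program for a network of size $m$ is $2^{\Theta(m)}$. Networks of precision $\mathcal O(\log m)$ have programs of size $\mathrm{poly}(m)$. In particular, there is no superpolynomial separation at fixed precision.*

*Proof.* Items (1) and (3) give the lower bound. Item (2) gives both upper bounds, since $p\le m$. □

## 4 A SEPARATION FROM ARBITRARY ARITHMETIC COUNTING

A *counting program* is a GMSC program whose bodies may contain formulas $R(t_1,\dots,t_k)$ for arbitrary relations $R\subseteq\mathbb N^k$. Each term $t_i$ is one of the following:

- the number $\#\varphi$ of out-neighbors satisfying $\varphi$;
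- the number of nodes in the graph satisfying $\varphi$;
- the truth value of $\varphi$ at the current node.

Graded modalities are a special case, and nesting is allowed. The *width* $w$ is the number of distinct formulas counted locally or globally. It is at most the size of the program. The *verdict at time $T$* records whether an accepting head holds in some round $t\le T$. Nonrecursive formulas are the case $T=0$. This case includes graded modal logic, $\mathrm K^\#$, and their extensions by modular or polynomial constraints.

A count is additive in the neighborhood, so a part common to two neighborhoods can be cancelled. The next lemma shows that a rounded sum can then detect the first remaining difference, whatever follows it.

**Lemma 4.1 (Indexing lemma).** *Let $e\ge p+1$ and $M=(P/16-1)\lceil e/(p-2)\rceil$. There are floats $s_j^0,s_j^1$ and multisets $\mathcal C_j$ of floats, for $1\le j\le M$, with all values in $S(p,e)\cap(0,1)$, such that for every $j$ and all bits $b_j,\dots,b_M$,*

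$$\mathrm{SUM}\big(\mathcal C_j\uplus\{\!\{s_j^{b_j},\dots,s_M^{b_M}\}\!\}\big)>H\iff b_j=1. \tag{5}$$

*Proof.* All summands will be below $1$, so their sum never exceeds $P$. We may therefore calculate with unbounded exponents.

Say that a sequence of additions *carries $\theta$ to $\theta'$* if it maps accumulators at most $\theta$ to values at most $\theta'$, and accumulators above $\theta$ to values above $\theta'$. By monotonicity, it suffices to check the accumulators $\theta$ and $\theta^+$. We need two instances.

(a) Adding $H-4$ copies of $1+\delta$ carries $4$ to $H$. Starting at $4$, each addition advances by exactly $1$, since the spacing is at least $4\delta$. Starting at $4^+=a_4$, we reach $a_H=H+1$.

(b) Adding any $H$ floats from $(1,\frac32)$ carries $H$ to $P$. Each addition advances an integer in $[H,P-1]$ by $1$. Starting at $H$, we reach $P$. Starting at $H+1$, we reach $P$ one step earlier and then move to $P+2$.

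Put $N=P/16-1$ and $B=\lceil e/(p-2)\rceil$. For $1\le k\le B$, $1\le i\le N$ and $b\in\{0,1\}$, define

$$u_k=\tfrac12(P/4)^{k-B},\qquad \xi_i^b=1+(4i+2b)\delta,\qquad s_{(k-1)N+i}^b=u_k\xi_i^b.$$

Then $\xi_i^b\in(1,\frac32)$ and $u_1\ge2^{-e}$. Every value used below is an integer multiple of some $u_k\delta$ with at most $p$ significant bits, so it lies in $S(p,e)$.

Fix $j=(k-1)N+i$ and work in units of $u_k$. Let $f(a)=a\oplus\xi_i^1$. Since $f(a)>a$ for floats $a\in[2,H]$, some $r\ge0$ satisfies

$$f^r(2)\le H<f^r(f(2)).$$

Hence some float $z\in[2,f(2))$ satisfies $f^r(z)\le H<f^r(z^+)$. As $f(2)<4$, the number $z$ is a multiple of $2\delta$, and $z^+=z+2\delta$.

Put into $\mathcal C_j$ exactly $(z-\xi_i^0)/(2\delta)$ copies of $2\delta$ and $r+H-(N-i)$ copies of $\xi_i^1$. In increasing order, the copies of $2\delta$ come first and sum exactly to $z-\xi_i^0$. Adding $\xi_i^{b_j}$ gives $z$ if $b_j=0$ and $z^+$ if $b_j=1$. The next $r$ additions carry $z$ to $H$. Exactly $H$ values remain in this group, including those from its $N-i$ later pairs. By (b), they carry $H$ to $P$.

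For each later group $\ell>k$, put $P-4-N$ copies of $u_\ell(1+\delta)$ into $\mathcal C_j$. They follow all earlier groups and precede the $N$ chosen values of group $\ell$. By (a) and (b), this group carries $Pu_{\ell-1}=4u_\ell$ to $Pu_\ell$. The final threshold is $Pu_B=H$, which proves (5). □

**Theorem 4.2 (Width and rounds).** *Let $S=S(p,e)$ with $e\ge p+1$.*

1. *There is a depth-one network over $S$ of dimension one and size $\mathcal O((p+\log e)^2)$ with the following property. If the verdict at time $T$ of a width-$w$ counting program agrees with the network on all undirected graphs, then*
$$w(T+1)\ge\frac{M}{\log_2(M+1)}=\Omega\!\left(\frac{|S|}{\log^2|S|}\right).$$
2. *For every $w\ge1$, every network of dimension $d$ over $S$ has an equivalent counting program of width at most $w$ that uses $\lceil d|S|/w\rceil$ rounds per network round.*
3. *With no bound on rounds, every network of size $m$ over $S$ has an equivalent program of size $\mathrm{poly}(m)$ using only graded modalities and congruences $\#\varphi\equiv r\pmod q$.*

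*Proof.* *Item (1).* A label encodes integers $0\le\mu<P$ and $0\le k\le e$ in binary, and the initial feature is $\mu2^{-p-k}$. Every float in $[0,1)$ has this form. One affine gate computes $x=\mu2^{-p}$ exactly. Then, for each binary digit $k_i$ of $k$, apply

$$x\leftarrow\sigma\Big(\sigma(x-k_i)+\sigma\big(2^{-2^i}x-\sigma(1-k_i)\big)\Big).$$

This preserves $x$ if $k_i=0$ and multiplies it exactly by $2^{-2^i}$ if $k_i=1$. The circuit has $\mathcal O(p+\log e)$ wires, which gives the stated size. The network accepts when $\sigma(y\ominus H)>0$, that is, when the neighbor sum exceeds $H$.

We use a single undirected bipartite graph. One side has a node $v_j^b$ with feature $s_j^b$ for all $j$ and $b$. It also has, for each $j$, a separate set $U_j$ of nodes whose features form $\mathcal C_j$. The other side has an unlabeled node $\rho_{j,b}$ for every $j$ and every string $b\in\{0,1\}^M$, with neighborhood

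$$U_j\cup\{v_j^{b_j},\dots,v_M^{b_M}\}.$$

By Lemma 4.1, the network accepts $\rho_{j,b}$ exactly when $b_j=1$.

Run the program on this graph. Its counted formulas, evaluated in rounds $0,\dots,T$, define node sets $X_1,\dots,X_Q$ with $Q\le w(T+1)$. Assign to each string $b$ the vector

$$\big(\,|X_\ell\cap\{v_1^{b_1},\dots,v_M^{b_M}\}|\,\big)_{\ell\le Q}\in\{0,\dots,M\}^Q.$$

If $(M+1)^Q<2^M$, two distinct strings $b,b'$ have the same vector. Let $j$ be the first position where they differ. Removing the common nodes before position $j$ and adding $U_j$ preserves equality of all counts. So $\rho_{j,b}$ and $\rho_{j,b'}$ have the same local counts through round $T$. They also have the same label and the same global counts. By induction on rounds and subformulas, they get the same verdict, although the network separates them.

Thus $Q\log_2(M+1)\ge M$. Finally, $|S|=\Theta(e2^p)$ gives $M=\Theta(|S|/p)$, and $p\le\log_2|S|$.

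*Item (2).* Run the algorithm of Theorem 3.3(2) on $w$ consecutive pairs $(i,s)$ per round. Use $w$ heads for the corresponding flags $[x_i=s]$, and count only those heads. Every new register bit, including the next flags, is a function of the old register and the $w$ counts. One relation therefore computes it. The base rules compute the initial register from the label in the same way.

*Item (3).* In Lemma 3.2, replace the $\kappa$ thresholds by $\Diamond_{\ge\kappa}Z_1$ and the tests $\#Z_1\equiv r\pmod q$ for the first $p+1$ primes $q$ and all $r<q$. The product of these primes exceeds $\kappa$. A circuit of size $\mathrm{poly}(p)$ recovers $\min(c,\kappa)$ by Chinese remaindering. The rest of the translation is unchanged. □

For dimension one and $w\le|S|$, item (2) matches item (1) up to logarithmic factors. Item (3) shows that the factor $T+1$ cannot be dropped. At fixed precision and $e=2^q$, item (1) gives networks of size $\mathcal O(q^2)$ whose nonrecursive counting formulas have size $2^{\Omega(q)}$, although their GMSC programs have polynomial size.

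The next theorem removes the labels, reduces the network size to $\mathcal O(p)$, and allows errors. *Fidelity* is the probability of agreeing with the network.

**Theorem 4.3 (Approximate extraction).** *Let $p\ge7$ and $K=\lfloor2^{(p-3)/2}\rfloor-2$. There is a depth-two network over $S(p,p+1)$ and the empty alphabet, of dimension two and size $\mathcal O(p)$, and a distribution on rooted trees of height two, such that the verdict at time $T$ of every width-$w$ counting program has fidelity at most*

$$\tfrac12+2^{\,4pw(T+1)-K/2-1}.$$

*In particular, fidelity $\frac12+2^{-K/4}$ requires $w(T+1)\ge K/(16p)=\Omega(2^{p/2}/p)$. The trees may be directed or undirected.*

*Proof.* Call half the out-degree of a node its *weight*. For $\alpha,\gamma\in\{0,1\}^K$, the root of the tree $G_{\alpha,\gamma}$ has the following children:

- $H$ children of weight $1$;
- for each $1\le i\le K$, one child of weight $4i+\alpha_i$ and one of weight $4i+\frac32+\gamma_i$;
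- one child of weight $6K+1$.

Attach leaves to obtain these degrees, using one fewer per child in the undirected case. Choose $\alpha$ and $\gamma$ independently and uniformly.

The list is in increasing order of weight. Consider its rounded sum. The first $H$ terms give the even integer $H$. Suppose the accumulator before pair $i$ is an even integer $a$. The first addition is exact, and the second rounds

$$(a+8i+2)+\big(\alpha_i+\gamma_i-\tfrac12\big).$$

The last bracket is $-\frac12$, $\frac12$ or $\frac32$. Ties to even therefore give $a+8i+2+2\alpha_i\gamma_i$, which is again even. The total is

$$t=H+4K^2+12K+1+2\langle\alpha,\gamma\rangle. \tag{6}$$

Since $4(K+2)^2\le H$, all these additions take place in $[H,P)$, as the calculation requires. We have $t\equiv3\pmod4$ if $\langle\alpha,\gamma\rangle$ is odd, and $t\equiv1\pmod4$ otherwise.

The network starts with a constant coordinate $1$. Its first layer preserves this coordinate and computes $\sigma(y/P)$ from its aggregate $y$. At each child, the result is $\delta$ times the weight. In the second layer, the root therefore receives $y=\delta t$. It computes

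$$z_1=\sigma\big((2\oplus y/2)\ominus2\big),\qquad z_2=\sigma(y/2)=t/P.$$

The floats in $[2,4]$ have spacing $4/P$, so $Pz_1$ is the multiple of $4$ nearest to $t$. The readout $z_1-z_2>0$ thus holds exactly when $\langle\alpha,\gamma\rangle$ is odd.

Now let Alice know $\alpha$ and Bob know $\gamma$. Each owns the $K$ subtrees depending on that input, which have at most $K(8K+6)<P$ nodes in total. All other nodes, including the root, are public. The players simulate the program round by round, evaluating subformulas from the inside out, on their own nodes and the public nodes. For each counted formula and round, each sends two $p$-bit numbers: how many owned children of the root satisfy the formula, and how many owned nodes do. This suffices because the parts meet only at the root.

The verdict is thus determined by a transcript of $\ell=4pw(T+1)$ bits. The transcripts partition the inputs into at most $2^\ell$ rectangles $\mathcal A\times\mathcal B$, each with a constant verdict. The matrix $((-1)^{\langle\alpha,\gamma\rangle})$ has orthogonal rows of norm $2^{K/2}$, which gives Lindsey's bound

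$$\Big|\sum_{\alpha\in\mathcal A,\ \gamma\in\mathcal B}(-1)^{\langle\alpha,\gamma\rangle}\Big|\le\sqrt{2^K|\mathcal A||\mathcal B|}\le2^{3K/2}.$$

Summing over rectangles and dividing by $2^{2K}$ bounds the correlation by $2^{\ell-K/2}$. Fidelity is $\frac12$ plus half the correlation. □

## 5 STATE COMPLEXITY OVER THE EMPTY ALPHABET

Anonymous (2027, Open Problem D.7) asks whether a superpolynomial gap to automaton states exists over a fixed alphabet. The preceding construction answers this for networks on directed graphs.

**Theorem 5.1 (State lower bound without labels).** *If a CMPA with $s$ states agrees with the network of Theorem 4.3 at the roots of the directed trees $G_{\alpha,\gamma}$, then $2s^5\log_2(K+1)\ge K$. Hence $s=2^{\Omega(p)}$.*

*Proof.* Let $v$ be a child of the root. The state of $v$ and the common state of its leaves form a pair, which evolves under a fixed map determined by the degree of $v$. From round $s^2$ on, this pair is periodic, with least period $\pi_v\le s^2$.

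For each $\pi\le s^2$, round $t<s^2+\pi$ and state $q$, record how many of Alice's $K$ children have $\pi_v=\pi$ and are in state $q$ in round $t$. This table depends only on $\alpha$ and has at most $2s^5$ entries, each in $\{0,\dots,K\}$. By periodicity, it determines the multiset of states of these children in every round. Together with $\gamma$, it therefore determines the verdict at the root.

Any two distinct vectors $\alpha$ receive different verdicts for some unit vector $\gamma$. Their tables must differ, so $(K+1)^{2s^5}\ge2^K$. □

## 6 DISCUSSION AND CONCLUSION

Two features of a rounded sum determine its logical cost. The number of repetitions it can distinguish, $3\cdot2^{p-1}-1$, is exactly the number of graded modalities needed in the worst case. The number of values it can distinguish, $|S|$, determines up to logarithmic factors how many counts must be taken. Arithmetic tests reduce the first cost. Recursion can spread the second over many rounds but cannot remove it.

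The exact constant uses binary arithmetic, ties to even and nonnegative states, and the proofs rely on summation in increasing order. Two questions remain open here: whether the logarithmic gap in Theorem 4.2 can be closed, and whether GMSC programs, like networks, are superpolynomially more succinct than automata over a fixed alphabet.
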